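# A Cubic Law for Linear Bandits with Biased Feedback: Multiple Fidelities, Simulators, and General Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits in which observations are available at several levels of bias, each with an unknown but fixed distribution. This covers multi-fidelity bandits, bandits with a misspecified simulator, and heavy-tailed rewards, where the truncation level sets the bias. To reach accuracy $\Delta$ in dimension $d$, experimental design uses $\tilde O(d^2/\Delta^2)$ observations, all with bias below $\Delta/\sqrt d$. We give an adaptive algorithm that, on every action set and simultaneously for every $\delta$, uses only $\tilde O(d^2\delta/\Delta^3)$ observations with bias below $\delta$. A matching lower bound holds between $\delta\approx\Delta/\sqrt d$ and $\delta\approx\Delta$. This determines the minimax cost for arbitrary prices of the fidelities, including its dependence on the number of arms.

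With a simulator of bias $\delta$, the minimax regret is $\tilde\Theta(\min\{T,\ \delta\sqrt d\,T,\ \delta^{1/3}(dT)^{2/3},\ d\sqrt T\})$, which can be polynomially smaller than what either source gives alone. We also obtain the minimax regret under general moment conditions. In particular, the rate conjectured by Tajdini, Scarlett and Jamieson for $(1+\epsilon)$-th moments holds exactly when $\epsilon\ge1/2$.

## 1 Introduction

Low bias is usually expensive. A simulator is cheaper than an experiment, and a coarse numerical solver is cheaper than a fine one. Heavy-tailed rewards pose the same trade-off, since raising the truncation threshold reduces bias and increases variance.

In a linear model, extrapolating from a design can turn bias $\delta$ into error $\delta\sqrt d$, and a learner with one biased source cannot avoid this with polynomially many queries [DKWY20, LSW20]. The usual response is to make every observation accurate enough to survive the amplification. For heavy tails this gives the regret bound of [TSJ25]. Ignoring the amplification gives their lower bound, which they conjecture to be tight. Their gap is thus one case of a general question: *how many of the observations must be accurate?*

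### 1.1 Problem Statement

The action set $\mathcal A\subset\mathbb R^d$ is compact and has at most $n\in[3,\infty]$ elements. The mean reward is $f(x)=\langle x,\theta^\star\rangle$, with $|f|\le1$ on $\mathcal A$ and $\|\theta^\star\|_2\le1$. Write $\kappa=\min\{d,\log n\}$.

**Multi-fidelity queries.** A query $(x,\delta)$ returns an independent sample from an unknown law $P_{x,\delta}$ with variance at most $1$ and mean within $\delta$ of $f(x)$. We call $\delta$ its *level*. The laws may depend arbitrarily on $(x,\delta)$, but not on time. The query costs $c(\delta)$, where $c:(0,\infty)\to[1,\infty]$ is nonincreasing. The goal is to find a $\Delta$-optimal arm. Our complexity measure is

$$\mathcal C(\Delta)=\frac d{\Delta^2}\sup_{1\le k\le\kappa}\ k\cdot c\Big(\Delta\,\frac{\max\{k,\sqrt d\}}d\Big).\tag{1}$$

We also study the regret $R_T=\mathbb E\sum_{t\le T}(\max_{\mathcal A}f-f(x_t))$ in two settings.

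**Simulators.** Real pulls are unbiased, with variance at most $1$. The learner may also make polynomially many free queries at one known level $\delta$.

**Heavy tails.** Each arm has a fixed reward law with mean $f(x)$ and $\mathbb E\,\phi(|y-f(x)|)\le1$. The noise law may depend on the arm, as it does in the lower bounds of [SYKL18, TSJ25]. We assume that $\phi$ is continuous, $\phi(1)=1$, $\phi(t)/t$ increases strictly to infinity, and $\phi(t)/t^2$ is nonincreasing. For $\delta\le1$, let $\tau(\delta)\geq1$ solve $\tau/\phi(\tau)=\delta$. In this setting we put

$$c(\delta)=\delta\,\tau(\delta),\qquad \Delta_T=\sup\{\Delta\le1:\mathcal C(\Delta)\ge T\}.\tag{2}$$

The notation $\tilde O$ hides powers of $\log(d/\Delta)$ or $\log(dT)$, but never powers of $\log n$. The letter $C$ denotes a sufficiently large constant.

### 1.2 Contributions

- **A cubic law.** One algorithm, which does not use the prices, makes $\tilde O(d^2\delta/\Delta^3)$ queries below level $\delta$ for all $\delta$ at once (Theorem 3). This count is optimal (Theorem 1).
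- **Minimax cost.** The optimal cost is (1). The bounds match up to logarithms when prices grow polynomially. For arbitrary prices they match up to a factor $\exp(O((\log\log(d/\Delta))^2))\sqrt{\log B}$ in $\Delta$, where $B$ is the budget.
- **Minimax regret.** We obtain the rates for simulators and for general tails (Corollaries 1–3 and Table 1).
- **Debiasing by moving the design.** The algorithm changes its sampling distribution until the bias is nearly uncorrelated with the estimator's weights.

**Table 1.** Regret up to logarithms, capped at $T$. The last four rows take $\phi(t)=t^{1+\epsilon}$ and omit the factor $T^{1/(1+\epsilon)}$. Their previous bounds are from [TSJ25].

| Setting | Previous upper bound | Previous lower bound | Minimax rate |
|---|---|---|---|
| Simulator | $\min\{\delta\sqrt dT,\,d\sqrt T\}$ | – | $\min\{\delta\sqrt dT,\,\delta^{1/3}(dT)^{2/3},\,d\sqrt T\}$ |
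| General, $\epsilon\ge\frac12$ | $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$ | $d^{\frac{2\epsilon}{1+\epsilon}}$ | $d^{\frac{2\epsilon}{1+\epsilon}}$ |
| $\kappa\ge\sqrt d$, $\epsilon\ge\frac12$ | $\sqrt d\,\kappa^{\frac\epsilon{1+\epsilon}}$ | $(d\kappa)^{\frac\epsilon{1+\epsilon}}$ | $d^{\frac1{1+\epsilon}}\kappa^{\frac{2\epsilon-1}{1+\epsilon}}$ |
| $\kappa\ge\sqrt d$, $\epsilon\le\frac12$ | $\sqrt d\,\kappa^{\frac\epsilon{1+\epsilon}}$ | $(d\kappa)^{\frac\epsilon{1+\epsilon}}$ | $d^{\frac{1+2\epsilon}{2(1+\epsilon)}}$ |
| $C_\epsilon\log d\le\kappa\le\sqrt d$ | $\sqrt d\,\kappa^{\frac\epsilon{1+\epsilon}}$ | $(d\kappa)^{\frac\epsilon{1+\epsilon}}$ | $\sqrt d\,\kappa^{\frac\epsilon{1+\epsilon}}$ |

### 1.3 Related Work

Heavy-tailed bandits were studied in [BCL13], and the linear case in [MY16, SYKL18, XWWZ20]. The closest work is [TSJ25], whose phased elimination scheme and rare-event rewards we adapt. Later work treats adversarial losses [ZIL25], regression [TLSJ26] and quantum access [WTW27]. The last of these still lists the bounds of [TSJ25] for the classical problem.

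Multi-fidelity bandits with known bias bounds were analyzed for unstructured arms in [KDPS16, PMR22]. We know of no earlier minimax rate for the linear case. Hiding small inner products among nearly orthogonal arms is the idea behind the lower bounds of [DKWY20, LSW20]. We must also handle a learner with unbiased measurements, for which we use soft covering in the style of [Wyn75].

The upper bound uses randomized multilevel Monte Carlo [Gil08, RG15], stochastic localization [Eld13], and Pisier's device for isolating a linear term [Pis80]. Couplings of localization processes through shared noise appear in [AXY25]. What we need from such a coupling is the information bound in Lemma 4.

## 2 Lower Bounds

All our lower bounds reduce to one game. A vector $\theta$ is drawn uniformly from a known set $\mathcal A$. The learner adaptively names at most $N$ arms, called *probes*. For at most $m$ probes of its choice it receives the *measurement* $\langle x,\theta\rangle+\sigma Z$, with $Z$ a fresh standard Gaussian.

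**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Suppose $N\ge d\geq 2$, $C_0\log N\le k\le d/C_0$ and $m\le dk\sigma^2/C_0$. Put*
$$\rho=12\max\{k/d,\sqrt{\log N/d}\}\le1/4.$$
*There is a set $\mathcal A$ of at most $e^k$ vectors, with squared norms in $[1/2,2]$, such that for every learner, with probability at least $1/2$ all probes satisfy $|\langle x,\theta\rangle|\le\rho$.*

The proof is in Appendix B. Call an arm *exposed* if $|\langle x,\theta\rangle|>\rho$. When $\theta^\star=\Delta'\theta$, all means are at most $2\Delta'$ in absolute value, and every unexposed arm has gap at least $\Delta'/4$.

If $\kappa\ge C_0^2\log N$ and $k'\in[1,\kappa]$, then $k=\max\{k'/C_0,C_0\log N\}$ is admissible, $e^k\le n$, and

$$\rho\le12\sqrt{\log N}\,\max\{k',\sqrt d\}/d.\tag{3}$$

### 2.1 Multi-Fidelity Queries

**Theorem 1.** *Let $\Delta\le1/16$ and $B\ge d\geq 2$. In each case below, there is an action set on which every algorithm of the stated kind fails, for some instance with Gaussian noise, to return a $\Delta$-optimal arm with probability at least $1/2$.*

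*(a) $C\Delta\sqrt{\log B/d}\le\delta\le\Delta/C$, and the algorithm makes at most $B$ queries, of which at most $d^2\delta/(C\Delta^3)$ are below level $\delta$.*

*(b) $\kappa\ge C\log B$, and the algorithm spends at most $B\le\mathcal C(C\Delta\sqrt{\log B})$. Here $|\mathcal A|\le n$.*

*Proof.* Use Lemma 1 with $N=B+1$, $\sigma=1/(8\Delta)$ and $\theta^\star=8\Delta\theta$. A query of level at least $8\rho\Delta$ at an unexposed arm returns $\mathcal N(0,1)$. Every other query returns $\mathcal N(f(x),1)$. These laws satisfy the bias constraints.

A learner in the game can simulate the algorithm. It probes every queried arm and the output, requests measurements for levels below $8\rho\Delta$, and supplies pure noise otherwise. The simulation is exact until an exposed arm is probed. So if $m\le dk/(64C_0\Delta^2)$, the output has gap at least $2\Delta$ with probability at least $1/2$.

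For (a), take $k=d\delta/(96\Delta)$, so that $8\rho\Delta=\delta$. For (b), (1) and (3) give a $k'$ with $B\le2dk'c(8\rho\Delta)/(C^2\Delta^2\log B)$. Each measurement costs at least $c(8\rho\Delta)$, which gives the required bound on $m$. ∎

### 2.2 Heavy-Tailed Rewards

**Theorem 2.** *If $\kappa\ge C\log(2dT)$, there is a set of at most $n$ arms on which every policy has $R_T\ge T\Delta_T/(C\sqrt{\log(2dT)})$ for some instance. For $\phi(t)=t^{1+\epsilon}$, both occurrences of $\log(2dT)$ can be replaced by $\log (2d)$, with $C$ depending on $\epsilon$.*

*Proof.* For $s\le1/8$, let $\pi(s)=1/\phi(\tau(8s))=(8s)^2/c(8s)$. This is increasing in $s$. An arm with $|f(x)|\le s$ can be given the reward

$$y=\begin{cases}(f(x)+sZ)/\pi(s)&\text{with probability }\pi(s),\\0&\text{otherwise.}\end{cases}$$

Its mean is $f(x)$. In the first case $|y-f(x)|\le\lambda\tau(8s)$, where $\lambda=(1+|Z|)/8$. Since $\phi(\lambda t)\le\max\{\lambda,\lambda^2\}\phi(t)$, we get $\mathbb E\phi(|y-f(x)|)\le s+\mathbb E(\lambda+\lambda^2)<1$.

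Choose $\Delta\in[\Delta_T/2,\Delta_T]$ with $\mathcal C(\Delta)\ge T$, and $k'$ attaining half the supremum in (1). Let $N=2dT$, take $k,\rho$ as in (3), and set $\sigma=\rho$. Put $\theta^\star=\Delta'\theta$ with $\Delta'=\Delta/(C\sqrt{\log N})$. Give unexposed arms the scale $s=\rho\Delta'$ and exposed arms the scale $s=2\Delta'$. By (3) and monotonicity of $c$,

$$T\pi(\rho\Delta')\le128\,dk'\rho^2(\Delta'/\Delta)^2\le dk\rho^2/(10C_0).$$

Generate the rare events from independent uniform variables $U_t$. Treat round $t$ as a measurement if $U_t\le\pi(\rho\Delta')$, and as a probe if $U_t\le\pi(2\Delta')$. Also probe one uniformly random round $t^*$. With probability at least $0.8$, both counts are within the limits of Lemma 1.

Condition on such a schedule. Simulate the policy using rescaled measurements in measurement rounds and zero rewards elsewhere. If no probe is exposed, the simulated and real runs coincide. Round $t^*$ therefore has gap at least $\Delta'/4$ with probability at least $0.4$, so $R_T\ge T\Delta'/10$ for some $\theta$.

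For $\phi(t)=t^{1+\epsilon}$, put $q=1+1/\epsilon$. Then $T\pi(2\Delta')=(2/\rho)^q\,T\pi(\rho\Delta')\le d^{2+q/2}$, so $N=d^{3+q}$ suffices. ∎

## 3 Proposed Algorithm and Upper Bounds

Let $b(x)$ be the bias of a cheap source. Under a design $\mu$, the harmful part of $b$ is its correlation with the estimator's weights. Comparing the cheap estimate with a more accurate one gives a noisy view of this correlation, and we move $\mu$ in that direction. This increases $\mathbb E_\mu b$. Since $b$ is fixed and bounded, the correlation must be small on average along the trajectory.

Noisy moves consume entropy, so this works only where the action set has enough of it. The remaining part of the set has a small cover and needs few accurate samples. In units where $\Delta=1$, debiasing level $\delta$ with entropy $K$ takes $d^3\delta^2/K$ samples, and a cover of size $e^K$ takes $dK$. The two balance at $d^2\delta$.

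**Parameters.** Let $\ell=\max\{\ell_0,\lceil\log(d/\Delta)\rceil\}$ and $L=\ell^{C_1}$. We write $u\lesssim v$ for $u\le\ell^{O(1)}v$, with an absolute exponent independent of $C_1$. The constant $C_1$ is chosen large, and then the integer $\ell_0$. For $K\in[\sqrt d,d]$, put

$$K_j=\max\{\sqrt d,\ KL^{-(3/2)^j}\},\qquad\omega_j=\Delta L^{-j-1},\qquad\delta_j=\omega_jK_j/d,$$

for $0\le j\le j_0$, where $j_0=O(\log\ell)$ is the first index with $K_j=\sqrt d$.

First replace $\mathcal A$ by a $\Delta/2$-net in the norm with unit ball $\operatorname{conv}(\pm\mathcal A)$. Then $\log|\mathcal A|\lesssim\kappa$, and accuracy $\Delta/2$ on the net suffices. We work in the span of $\mathcal A$. By [KW60], there is a design $\lambda$ whose matrix $A=\mathbb E_\lambda xx^\top$ satisfies $x^\top A^{-1}x\le d$ on $\mathcal A$.

**Lemma 2.** *For each $K\in[\sqrt d,d]$, there is a procedure that, with probability at least $1-\ell^{-2}$, returns a partition $\mathcal P_K$ of $\mathcal A$ with $\log|\mathcal P_K|\lesssim K$ and a sampler of i.i.d. vectors $Z_K$ such that*

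$$|\langle x-x',\mathbb EZ_K-\theta^\star\rangle|\le\Delta/\ell^2,\qquad\operatorname{Var}\langle x-x',Z_K\rangle\lesssim d$$

*whenever $x,x'$ share a cell. A draw uses $\lesssim1$ expected queries of level $\delta_0/3$. For each $j\le j_0$, the procedure uses $\lesssim L^{7+2j-(3/2)^j/3}dK_j/\Delta^2$ expected queries of level $\delta_j/3$, and it uses no others.*

The proof is in Appendix A.

> **Algorithm 1: Debiased chaining**
>
> 1. For each $K=\sqrt d,2\sqrt d,4\sqrt d,\dots$ not exceeding $\kappa$, build $\mathcal P_K$ and $Z_K$ by Lemma 2.
> 2. Refine each partition by all earlier ones, and append the partition into singletons. Pick a representative arm in every cell.
> 3. Estimate $f(a)$ for each representative $a$ of the first partition. Use median-of-means on $a^\top A^{-1}xy$, where $x\sim\lambda$ is queried at level $\Delta/(L\sqrt d)$.
> 4. For each $K$, estimate $f(a')-f(a)$ whenever $a$ represents a cell of $\mathcal P_K$ and $a'$ represents one of its children. Use median-of-means on $\langle a'-a,Z_K\rangle$.
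> 5. For each arm, add the estimates along its chain of cells.

**Theorem 3.** *On every action set, Algorithm 1 estimates all means to accuracy $\Delta$ with probability at least $2/3$. Moreover:*

*(a) For every $\delta>0$, its number of queries of level at most $\delta$ is*
$$\tilde O\Big(\frac d{\Delta^2}\min\Big\{\kappa,\frac{d\delta}\Delta\Big\}\Big).$$

*(b) For every price function, it costs at most $\mathcal C(\Delta/\Gamma)$, where $\Gamma=\ell^{O(\log\ell)}$.*

*(c) If $c(\delta/t)\le t^ac(\delta)$ for a constant $a$ and all $\delta\le 1\le t$, it costs $\tilde O(\mathcal C(\Delta))$.*

*Proof.* With variance $v\ge\omega^2$, median-of-means attains error $\omega$ and failure probability $p$ from $O(v\omega^{-2}\log(1/p))$ samples. We take $\omega=\Delta/\ell^2$ and use a union bound over cells.

The estimates in Step 3 have variance at most $5d$ and bias at most $\Delta/L$, so that step needs $\lesssim d\min\{\kappa,\sqrt d\}/\Delta^2$ queries. The partition after $\mathcal P_K$ has log-size $\lesssim K$, so Step 4 needs $\lesssim dK/\Delta^2$ draws of $Z_K$. Each chain has $O(\ell)$ links, and its total error is $O(\Delta/\ell)\le\Delta/2$.

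The queries fall into $\lesssim1$ groups. By Markov's inequality, we may abort if a group exceeds its expected size by a suitable factor $\ell^{O(1)}$. Each group then has parameters $k\in[1,\kappa]$ and $j=O(\log\ell)$ with

$$\text{size}\le L^{8+2j-(3/2)^j/3}\,\frac{dk}{\Delta^2},\qquad\text{level}\ge\frac{\Delta\max\{k,\sqrt d\}}{dL^{j+2}}.$$

For every constant $a'$, the quantity $a'j-(3/2)^j/3$ is bounded above. This gives (b) and (c). It also gives (a), since a group of level at most $\delta$ has $k\le L^{j+2}d\delta/\Delta$. ∎

**Computational complexity.** The algorithm searches over subsets of arms and evaluates expectations of known diffusions. These steps use no observations, but we do not claim polynomial running time.

### 3.1 Special Cases

For regret, restrict to a $1/T$-net and run phases with $\Delta=1/2,1/4,\dots$ down to $1/T$. Each phase runs Algorithm 1 on the active arms $O(\log T)$ times, takes medians, and removes arms estimated to be more than $2\Delta$ below the best. After the last phase, play any active arm.

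With probability $1-1/T$, every arm active in phase $\Delta$ has gap at most $8\Delta$ within the net. Summing over phases shows that, for $\omega\ge1/T$,

$$\text{if each phase }\Delta\ge\omega\text{ uses }\tilde O(T\omega^2/\Delta^2)\text{ pulls, then }R_T=\tilde O(T\omega).\tag{4}$$

**Simulators.** Let $\Delta_*=\min\{1,\ \delta\sqrt d,\ (\delta d^2/T)^{1/3},\ d/\sqrt T\}$.

**Corollary 1.** *With $\tilde O(d^2T^2)$ simulator calls, regret $\tilde O(1+T\Delta_*)$ is attainable on every action set. Conversely, let $N\ge 2dT$ and $d\ge C\log N$. On some action set, every policy making at most $N$ calls and pulls in total has worst-case regret $\Omega(T\Delta_*/\sqrt{\log N})$.*

*Proof.* When $\Delta\ge2\delta\sqrt d$, use the design $\lambda$ on the simulator alone. Otherwise use real pulls only for queries below level $\delta$. Theorem 3(a) verifies (4) with $\omega=2\Delta_*+1/T$.

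For the converse, let $\Delta'=\Delta_*/(C\sqrt{\log N})$ and $\theta^\star=\Delta'\theta$. Apply Lemma 1 with $m=T$, $\sigma=1/\Delta'$ and $k=C_0\max\{T\Delta'^2/d,\log N\}$. The definition of $\Delta_*$ gives $k\le d/C_0$ and $\rho\Delta'\le\delta$. The simulator may therefore return pure noise on unexposed arms. As in Theorem 1, with probability at least $1/2$ no exposed arm is ever pulled. ∎

The term $\delta^{1/3}(dT)^{2/3}$ improves on both single-source bounds when $\sqrt d/\delta^2\ll T\ll d^2/\delta^2$.

**General tails.**

**Corollary 2.** *Under the moment condition $\phi$, regret $\tilde O(\Gamma T\Delta_T)$ is attainable on every action set, where $\Gamma=\exp(O((\log\log(dT))^2))$. If the price in (2) satisfies the condition of Theorem 3(c), the factor $\Gamma$ can be dropped.*

*Proof.* Let $\eta=y-f(x)$ and $\tau=\tau(\delta)$, and clip $y$ to $[-\tau-1,\tau+1]$. The bias is at most $\mathbb E|\eta|\mathbf 1\{|\eta|>\tau\}\le\tau/\phi(\tau)=\delta$. The variance is at most $9\,\mathbb E\min\{\eta^2,\tau^2\}\le9\tau^2/\phi(\tau)=9c(\delta)$. An average of $\lceil9c(\delta)\rceil$ clipped rewards thus implements a query of level $\delta$. Since $\Delta^2\mathcal C(\Delta)$ is nonincreasing, (4) holds with $\omega=2\Gamma\Delta_T$, or with $\omega=2\Delta_T$ in the second case. ∎

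For $\phi(t)=t^{1+\epsilon}$ and $q=1+1/\epsilon$, we have $c(\delta)=\delta^{2-q}$. Then $\Delta^q\mathcal C(\Delta)$ is the supremum of $d^{q/2}k$ over $k\le\min\{\kappa,\sqrt d\}$ and of $d^{q-1}k^{3-q}$ over $\sqrt d\le k\le\kappa$. Theorem 2 and Corollary 2 give the following.

**Corollary 3.** *For fixed $\epsilon\in(0,1]$ and $\kappa\ge C_\epsilon\log (2d)$, the heavy-tailed rates in Table 1 are minimax up to logarithmic factors. Over general action sets, the conjectured rate $d^{2\epsilon/(1+\epsilon)}T^{1/(1+\epsilon)}$ is attainable if and only if $\epsilon\ge1/2$.*

## 4 Conclusion

Of the roughly $d^2/\Delta^2$ observations needed in a linear bandit, only a fraction $\delta/\Delta$ must have bias below $\delta$. This one fact yields the minimax rates for multiple fidelities, simulators and heavy tails. Our lower bounds concern the worst action set of a given size, and our upper bounds use the fact that the biases do not change with time. Efficient algorithms, drifting biases, and the complexity of an individual action set are not addressed here.

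## A Upper Bound Proofs

Fix $K$. Since $\ell_0$ is large, all $\omega_j$ and $\delta_j$ are at least $e^{-O(\ell)}$. We write $\mu(h)=\mathbb E_\mu h$, $\|h\|_\mu=\mu(h^2)^{1/2}$, and $P_E$ for orthogonal projection onto $E$. For a measure $\nu$ with covariance $\Sigma_\nu$, let $\Pi_r(\nu)=r\Sigma_\nu(I+r\Sigma_\nu)^{-1}$.

### A.1 Observations with Arm-Independent Magnitude

**Lemma 3.** *Let $e^{-O(\ell)}\le\delta\le1$. Using $\lesssim1$ expected queries of level $\delta/3$ at $x$, one can produce a variable $y$ such that its mean $g(x)$ is within $\delta$ of $f(x)$, $\mathbb Ey^2=O(\ell)$, $|y|=O(1/\delta)$, and the law of $|y|$ does not depend on $x$.*

We call $y$ a *$\delta$-observation*.

*Proof.* Let $g_0(x)\in[-2,2]$ be the mean of a query, and $i_0=\lceil\log_2(3/\delta)\rceil$. For $0\le i\le i_0$, let $G_i$ be a median-of-means estimate from $O(4^i\ell)$ queries. It is within $2^{-i}$ of $g_0(x)$ except with probability $\delta/(24(i_0+1))$. Put $G_{-1}=0$, and let $D_i$ be $G_i-G_{i-1}$ clipped to magnitude $3\cdot2^{-i}$.

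Always $|\sum_iD_i|\le6$, and $\sum_iD_i=G_{i_0}$ when all estimates are accurate. Hence $|\sum_i\mathbb ED_i-g_0(x)|\le2\delta/3$.

Choose $i$ with probability $w_i=4^{-i}/2$ and compute only $D_i$. Output $\pm6\cdot2^i$ with conditional mean $D_i/w_i$. With the remaining probability output $0$. ∎

### A.2 Weights and Couplings

**Lemma 4.** *Let $\mu$ have full support on a finite set of squared diameter at most $2$, and let $r\ge1$. One can associate with $(\mu,r)$ a vector-valued weight function $\psi$ and a random measure $\nu$ such that*

$$\mu(\psi\psi^\top)\preceq rI,\quad\mu(\psi x^\top)=\mathbb E\Pi_r(\nu),\quad\mathbb E\nu=\mu,\quad\mathbb E\,\mathrm{KL}(\nu\|\mu)\le K/2.$$

*For two such pairs $(\mu,r),(\mu',r')$ and each matrix with $\|M\|\le1$, there is a fully supported coupling $\pi_M$ of $\mu$ and $\mu'$ with the following properties.*

*(a) $\mathrm{KL}(\pi_M\|\mu\otimes\mu')\le K^2\|M\|_F^2/(2rr')$.*

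*(b) For $|t|\le1$, $\pi_{tM}(h\otimes h')=\mu(h)\mu'(h')+\sum_{k\ge1}t^k\chi_k(h,h')$. The $\chi_k$ are bilinear, $\chi_k(h,1)=0$, $|\chi_k(h,h')|\le\|M\|^k\|h\|_\mu\|h'\|_{\mu'}$, and*

$$\chi_1(h,h')=\frac K{2rr'}\big\langle\mu(\psi h),M\mu'(\psi'h')\big\rangle.$$

*Proof.* **Weights.** Start at $\mu_0=\mu$ and run, for $u\in[0,1]$,

$$d\mu_u(x)=\mu_u(x)\langle C_u(x-\bar x_u),dW_u\rangle,\qquad C_u=\sqrt K(I+r\Sigma_u)^{-1}.$$

Here $W$ is a Brownian motion, and $\bar x_u,\Sigma_u$ are the mean and covariance of $\mu_u$. The coefficients are smooth on the simplex. There is thus a unique strong solution, which is a martingale of fully supported probability measures. We have

$$d\bar x_u=\Sigma_uC_u\,dW_u,\qquad\|C_u\|\le\sqrt K,\qquad C_u\Sigma_u=\tfrac{\sqrt K}r\,\Pi_r(\mu_u).\tag{5}$$

Let $\nu=\mu_u$ at a uniform time $u$. By Itô's formula, $\mathrm{KL}(\mu_u\|\mu)$ has drift $\frac12\operatorname{tr}(C_u\Sigma_uC_u)\le K/2$, because $\operatorname{tr}\Sigma_u\le1$.

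Define $\psi(x)=\frac r{\sqrt K}\mathbb E[W_1\mu_1(x)]/\mu(x)$. The Itô isometry gives

$$\mu(\psi h)=\frac r{\sqrt K}\int_0^1\xi_u(h)\,du,\qquad\xi_u(h)=\mathbb E[C_u\operatorname{Cov}_{\mu_u}(x,h)].$$

Taking $h$ linear gives the formula for $\mu(\psi x^\top)$. Cauchy–Schwarz and (5) give $\|\xi_u(h)\|\le\sqrt{K/r}\,\|h\|_\mu$ for all $h$, and hence $\mu(\psi\psi^\top)\preceq rI$.

**Coupling.** Draw $s$ uniformly from $[-1,1]$. Let $W,W'$ be Brownian motions on $[-1,2]$ with cross-variation $M\,du$. Run the process for $\mu$ using $W$ on $[0,1]$, and the process for $\mu'$ using $W'$ on $[s,s+1]$. Set each control to zero outside its interval. Define $\pi_M=\mathbb E[\mu_2\otimes\mu'_2]$. Its marginals are correct by the martingale property.

**(a)** By convexity we may fix $s$. Let

$$Y(x,x')=\int(x-\bar x_u)^\top C_uMC'_u(x'-\bar x'_u)\,du.$$

Itô's product rule gives $\mathbb E[\mu_2(x)\mu_2'(x')e^{-Y(x,x')}]=\mu(x)\mu'(x')$. The log-sum inequality then yields

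$$\begin{aligned}\mathrm{KL}(\pi_M\|\mu\otimes\mu')&\le\mathbb E\sum_{x,x'}\mu_2(x)\mu'_2(x')Y(x,x')\\&=\mathbb E\int(\bar x_2-\bar x_u)^\top C_uMC_u'(\bar x_2'-\bar x_u')\,du\\&=\mathbb E\iint_{u<v}\operatorname{tr}\big[(C_v\Sigma_vC_u)\,M\,(C_u'\Sigma_v'C_v')\,M^\top\big]\,du\,dv.\end{aligned}$$

By (5), the two factors in parentheses have norms at most $K/r$ and $K/r'$. The integrand vanishes outside a region of area $1/2$.

**(b)** Expand $\mu_2(h)$ and $\mu_2'(h')$ in Wiener chaos, with kernels $f_k$ and $f_k'$. Under cross-variation $tM$, different orders are orthogonal, and order $k$ contributes $t^kk!\langle f_k,M^{\otimes k}f_k'\rangle$. Cauchy–Schwarz and $\mathbb E\mu_2(h)^2\le\|h\|_\mu^2$ give the bound on $\chi_k$. Constants have no chaos of positive order. The first kernels are $\xi_u(h)$ and $\xi'_{u-s}(h')$, so averaging over $s$ gives $\chi_1=\frac12\langle\int\xi(h),M\int\xi'(h')\rangle$. ∎

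### A.3 Spread Pairs

Put $\alpha=\ell^{-4}$ and $\bar K=\ell^{10}K$. Let $\mathcal S$ be a nonempty set of arms of squared diameter at most $2$, and let $E$ be a subspace of dimension $r\ge1$. Call $(\mathcal S,E)$ *spread* if the following holds for every subspace $F\subseteq E$ with $\dim F\ge r/2$: each subset of $\mathcal S$ whose projection on $F$ has diameter at most $\alpha$ has fewer than $e^{-\bar K}|\mathcal S|$ elements.

**Lemma 5.** *(a) Let $\mathcal X\subseteq\mathcal A$ have squared diameter at most $2$. If no pair with $\mathcal S\subseteq\mathcal X$ and $E\subseteq V'$ is spread, then $\mathcal X$ splits into at most $\exp(\ell^{O(1)}K)$ parts whose projections on $V'$ have squared diameter at most $2\ell\alpha^2$.*

*(b) If $(\mathcal S,E)$ is spread and $U$ is uniform on $\mathcal S$, then $r\alpha^2\ge48$, and every $\nu$ on $\mathcal S$ satisfies*

$$\operatorname{tr}(P_E\Pi_r(\nu))\ge\frac{r\alpha^2}{12}\Big(1-\frac{\mathrm{KL}(\nu\|U)+1}{\bar K}\Big).$$

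*Proof.* (a) Start with any nonempty $\mathcal S\subseteq\mathcal X$ and $E=V'$. Choose a subspace $F$ and a subset witnessing that the pair is not spread. Continue with that subset and $E\cap F^\perp$. After at most $2\ell$ steps, $E=\{0\}$. The remaining subset has the required diameter and relative size at least $e^{-2\ell\bar K}$. Removing such subsets repeatedly exhausts $\mathcal X$ in at most $1+e^{2\ell\bar K}\log|\mathcal A|$ steps.

(b) The projection of $\mathcal S$ on $E$ is covered by $(7/\alpha)^r$ sets of diameter $\alpha$. Spreadness forces $(7/\alpha)^r>e^{\bar K}$, so $r\alpha^2\ge48$.

At most $r/2$ eigenvalues of $\Sigma_\nu$ exceed $2/r$. Let $F$ be the part of $E$ orthogonal to their eigenvectors. Then $\dim F\ge r/2$ and $\operatorname{tr}(P_E\Pi_r(\nu))\ge\frac r3\operatorname{tr}(P_F\Sigma_\nu)$. The event $\|P_F(x-\nu(x))\|\le\alpha/2$ has $U$-probability below $e^{-\bar K}$. By data processing, its $\nu$-probability is at most $(\mathrm{KL}(\nu\|U)+1)/\bar K$. Its complement gives the required lower bound on $\operatorname{tr}(P_F\Sigma_\nu)$. ∎

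### A.4 Moving the Design

An *array* is a list of spread pairs $(\mathcal S_i,E_i)$ with mutually orthogonal $E_i$, together with fully supported measures $\mu_i$ on $\mathcal S_i$. Let $r_i=\dim E_i$, let $U_i$ be uniform on $\mathcal S_i$, and let $\psi_i$ be the weight function of $(\mu_i,r_i)$.

Let $P_i$ project onto the part of $E_i$ orthogonal to the vector $\mu_i(\psi_i\log(\mu_i/U_i))$. Removing this direction will prevent the drift from changing the entropy. For observations with mean $g=f+b$, the array's *response* is

$$z=\sum_iP_i\mu_i(\psi_ig)=J\theta^\star+\beta,\qquad J=\sum_iP_i\mu_i(\psi_ix^\top),\quad\beta=\sum_iP_i\mu_i(\psi_ib).$$

The learner knows $J$. Put $D=(I+JJ^\top)^{-1/2}$, so that $D$ and $DJ$ are contractions. For $\delta$-observations, Lemma 4 gives

$$\|J\|_F^2\le\sum_ir_i,\qquad\|\beta\|^2\le d\delta^2.\tag{6}$$

To *sample the array*, choose $i$ with probability $r_i/d$, draw $x\sim\mu_i$, and observe $y$. With the remaining probability do nothing. The vector $(d/r_i)yP_i\psi_i(x)$, taken to be zero in the latter case, has mean $z$ and second moment $\preceq O(\ell d)I$.

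Fix an integer $n_0\geq1$. Bernstein's inequality states that $|p'(0)|\le n_0\sup_{[-1,1]}|p|$ for polynomials of degree at most $n_0$. By Hahn–Banach, $p\mapsto p'(0)/n_0$ is represented by a signed measure of total variation at most $1$. Reflect its negative part and put any unused mass at zero. This gives a random $t\in[-1,1]$ with $\mathbb Et=1/n_0$ and $\mathbb Et^k=0$ for odd $3\le k\le n_0$.

An *update* of a target array uses a source array (written with primes), a contraction $H$, and a step size $\eta$ with $\eta|y|\le1/2$ always. Sample the source to get $(i',x',y)$, draw $t$ independently, and set, for every $i$,

$$\mu_i^+=\pi_{M_i}(\,\cdot\mid x'),\qquad M_i=\eta ty\,P_iHP'_{i'}.$$

Here $\pi_{M_i}$ couples $\mu_i$ with $\mu'_{i'}$. If nothing was sampled, $\mu_i^+=\mu_i$.

**Lemma 6.** *For every $i$ and $h$,*

$$\Big|\mathbb E\mu_i^+(h)-\mu_i(h)-\frac{\eta K}{2n_0dr_i}\langle P_i\mu_i(\psi_ih),Hz'\rangle\Big|\le2^{-n_0}\|h\|_{\mu_i},\tag{7}$$

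$$\mathbb E\,\mathrm{KL}(\mu_i^+\|U_i)\le\mathrm{KL}(\mu_i\|U_i)+O(\ell\eta^2K^2/d)+2^{-n_0}(1+\log|\mathcal A|).\tag{8}$$

*Proof.* Condition on $i'$, $t$ and $|y|=a$. By Lemma 3, $x'$ still has law $\mu'_{i'}$. Let $h_a(x')$ be the conditional mean of $\operatorname{sign}y$, and put $M=\eta aP_iHP'_{i'}$. The conditional mean of $\mu_i^+(h)$ is

$$\pi_{tM}\Big(h\otimes\frac{1+h_a}2\Big)+\pi_{-tM}\Big(h\otimes\frac{1-h_a}2\Big)=\mu_i(h)+\sum_{k\text{ odd}}t^k\chi_k(h,h_a).$$

Averaging over $t$ removes the orders $3\le k\le n_0$. Higher orders contribute at most $2^{-n_0}\|h\|_{\mu_i}$. Averaging the first order over $a$ and $i'$ gives (7), because $\mathbb E_a[ah_a]=g'$.

Next, bound the probability of each sign by $1$ and apply Lemma 4(a) to both signs:

$$\mathbb E\,\mathrm{KL}(\mu_i^+\|\mu_i)\le\sum_{i'}\frac{r'_{i'}}d\,\frac{K^2\eta^2\,\mathbb Ey^2}{r_ir'_{i'}}\|P_iHP'_{i'}\|_F^2\le\frac{K^2\eta^2\,\mathbb Ey^2}d.$$

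For $h=\log(\mu_i/U_i)$, we have $\mathrm{KL}(\mu_i^+\|U_i)=\mathrm{KL}(\mu_i^+\|\mu_i)+\mu_i^+(h)$. The linear term in (7) vanishes by the choice of $P_i$. Also $\|h\|_{\mu_i}\le1+\log|\mathcal A|$, since $h\le\log|\mathcal A|$ and $w\log^2w\le1$ on $(0,1]$. This proves (8). ∎

**Lemma 7.** *Let $j<j_0$. Suppose $\theta'=\sum_{k=1}^{k_1}H_kz_k$, where $k_1\lesssim1$, the $H_k$ are known contractions, and the $z_k$ are responses of fixed arrays to $\delta_{j+1}$-observations. Start from any array with uniform measures. Using $O(L^4dK_j^2/(K\omega_j^2))$ observations with parameters $\delta_j$ and $\delta_{j+1}$, one can obtain a random array whose response to $\delta_j$-observations satisfies*

$$\mathbb E\|D\beta\|^2\le\|\theta'-\theta^\star\|^2+\ell^{O(1)}\omega_{j+1}^2,\qquad\mathbb E\,\mathrm{KL}(\mu_i\|U_i)=O(\ell K)\ \text{ for all }i.$$

*Proof.* Take $\eta=\omega_j/(K_jL^2)$ and $N=\lceil d/(K\eta^2)\rceil$. Choose $n_0=O(\ell)$ with $2^{n_0}\ge N(1+\log|\mathcal A|)$. Since $K_jK_{j+1}\ge d$, we have $\eta/\delta_j\le\eta/\delta_{j+1}\le1/L$, so the step size is admissible.

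Perform $N$ updates, each time choosing uniformly among $k_1+1$ options:

- the current array as source, with $\delta_j$-observations and $H=D^2$;
- reference array $k$ as source, with $\delta_{j+1}$-observations and $H=-D^2JH_k$.

The weights, projections, $J$ and $D$ are recomputed after each update. Return the array held just before a uniformly random update. Summing (8) gives the entropy bound.

Let $b$ be the bias of the $\delta_j$-observations, and let $\Psi=\sum_ir_i\mu_i(b)$. The function $b$ is the same at every update, and $|\Psi|\le d\delta_j$. By (7), the conditional expected increase of $\Psi$ is at least

$$\frac{\eta K}{2n_0d(k_1+1)}\big\langle D\beta,\ D\beta+DJ(\theta^\star-\theta')\big\rangle-2^{-n_0}d\delta_j.$$

The inner product is at least $\frac12\|D\beta\|^2-\frac12\|\theta^\star-\theta'\|^2$. Summing over the updates gives

$$\mathbb E\|D\beta\|^2\le\|\theta^\star-\theta'\|^2+12n_0(k_1+1)\,d\delta_j\eta.$$

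Finally, $d\delta_j\eta=\omega_{j+1}^2$. ∎

### A.5 Proof of Lemma 2

We maintain a partition and a matrix $Q\succ0$ such that every cell has squared $Q$-diameter at most $2$. The partition is only refined, and $Q$ only increases. Initially there is one cell and $Q=A^{-1}/(4d)$. Its squared diameter is at most $1$, and $\|\theta^\star\|_{Q^{-1}}^2\le4d$ throughout.

**Construction.** Run stages $j=j_0,j_0-1,\dots,0$. Stage $j$ starts with the information matrix $\Lambda=(\omega_j^2/d)Q^{-1}$ and makes *passes* until $\Lambda\succeq Q^{-1}$.

Each pass uses the coordinates $x\mapsto Q^{1/2}x$, $\theta\mapsto Q^{-1/2}\theta$ and $\Lambda\mapsto Q^{1/2}\Lambda Q^{1/2}$, in which $Q=I$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Lambda$, so $\lambda_1<1$. Choose $s$ maximizing $s\lambda_s^{-\ell}$, and let $V$ be spanned by the first $s$ eigenvectors. Collect a maximal list of spread pairs, with each $\mathcal S_i$ inside a cell and with mutually orthogonal $E_i\subseteq V$.

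- **Refining pass**, if $\sum_ir_i<s/2$. Let $V'$ be the part of $V$ orthogonal to all $E_i$. Split each cell by Lemma 5(a), and replace $Q=I$ by $I+P_{V'}$.
- **Learning pass**, otherwise. Give the pairs uniform measures. If $j<j_0$, apply Lemma 7 with $\theta'=\theta_{j+1}$, defined next. Store the array with its coordinates, and add $G=J^\top D^2J$ to $\Lambda$.

In the original coordinates, the $k$-th array of the stage satisfies $D_kz_k=B_k\theta^\star+D_k\beta_k$, where $B_k=D_kJ_kQ_k^{-1/2}$. It adds $B_k^\top B_k$ to $\Lambda$. At the end of the stage, define

$$\theta_j=\Lambda^{-1}\sum_kB_k^\top D_kz_k.$$

For the current or any later $Q$, we have $Q^{-1}\preceq\Lambda$ and $B_k^\top B_k\preceq\Lambda$. Hence

$$Q^{-1/2}\theta_j=\sum_kH_kz_k,\qquad H_k=Q^{-1/2}\Lambda^{-1}B_k^\top D_k,\quad\|H_k\|\le1.\tag{9}$$

This is the form required by Lemma 7. The learner never needs the value of $\theta_j$.

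**Number of passes.** Use the potential $\Phi=\operatorname{tr}(Q\Lambda)^{-\ell}$. It starts each stage at $e^{O(\ell^2)}$, never increases within the stage, and exceeds $1$ until the stage ends. The choice of $s$ gives

$$\Phi\le(1+\ell)\,s\lambda_s^{-\ell},\qquad\lambda_s\le e\lambda_1.$$

We use the Lieb–Thirring inequality $\operatorname{tr}(XY)^\ell\le\operatorname{tr}(X^\ell Y^\ell)$ for $X,Y\succeq0$. We also use $(I+Y)^{-\ell}\preceq I-Y/2$ for $0\preceq Y\preceq I$.

A refining pass decreases $\Phi$ by at least $\frac12\operatorname{tr}(\Lambda^{-\ell}P_{V'})\ge s\lambda_s^{-\ell}/4$. There are therefore $O(\ell^3)$ refining passes per stage. Each adds at most $2\ell^{-7}$ to squared diameters, so the diameter bound holds through all $O(\log\ell)$ stages. The final partition has log-size $\lesssim K$.

For a learning pass, put $Y=\lambda_1\Lambda^{-1/2}G\Lambda^{-1/2}\preceq I$. Then $\Lambda+G\succeq\Lambda^{1/2}(I+Y)\Lambda^{1/2}$. So $\Phi$ decreases by at least

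$$\tfrac12\lambda_1\operatorname{tr}(\Lambda^{-\ell-1}G)\ge\tfrac1{2e}\lambda_s^{-\ell}\operatorname{tr}(P_VG).$$

The random measures $\nu_i$ of Lemma 4 have conditional mean $\mu_i$, so $\mathbb E\,\mathrm{KL}(\nu_i\|U_i)\le K/2+\mathbb E\,\mathrm{KL}(\mu_i\|U_i)=O(\ell K)$. Each $P_i$ removes at most one dimension from $E_i$. Lemma 5(b) thus gives

$$\mathbb E\operatorname{tr}J\ge\sum_i\Big(\frac{r_i\alpha^2}{24}-1\Big)\ge\frac{s\alpha^2}{96}.$$

The range of $J$ lies in $V$, so by (6),

$$(\operatorname{tr}J)^2\le\|P_VD^{-1}\|_F^2\,\|DJP_V\|_F^2\le2s\operatorname{tr}(P_VG).$$

Every pass therefore reduces $\Phi$, in conditional expectation, by a fraction at least $\ell^{-O(1)}$. By Markov's inequality, the stage ends within $\ell^{O(1)}$ passes except with probability $e^{-\ell}$. We abort if it does not.

**Error.** The vector $\theta_j$ is a ridge least-squares solution, so

$$\|\theta_j-\theta^\star\|_{Q^{-1}}^2\le\|\theta_j-\theta^\star\|_\Lambda^2\le4\omega_j^2+\sum_k\|D_k\beta_k\|^2.$$

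Let $e_j$ be the expectation of the left side, counting aborted runs as zero. By (6) and $d\delta_{j_0}^2=\omega_{j_0}^2$, we have $e_{j_0}\lesssim\omega_{j_0}^2$. Since $Q$ increases, Lemma 7 gives

$$e_j\le4\omega_j^2+\ell^{O(1)}(e_{j+1}+\omega_{j+1}^2).$$

For large $C_1$, induction yields $e_j\le L\omega_j^2$. In particular, $e_0\le\Delta^2/L$.

**Sampler.** Form $Z_K$ by replacing each $z_k$ in $\theta_0$ with an independent one-sample estimate. Then $\mathbb EZ_K=\theta_0$. Arms in a common cell have $\|x-x'\|_Q^2\le2$, so (9) gives variance $\lesssim d$. Their bias is at most $\sqrt2\|\theta_0-\theta^\star\|_{Q^{-1}}$, which exceeds $\Delta/\ell^2$ with probability at most $2\ell^4/L$. Together with the abort probability, this is below $\ell^{-2}$.

**Queries.** The $\delta_j$-observations are used only in stages $j$ and $j-1$. For $j\ge1$, their number is $\lesssim L^{6+2j}dK_{j-1}^2/(K\Delta^2)$, and

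$$K_{j-1}^2/K=KL^{-(4/3)(3/2)^j}\le K_jL^{-(3/2)^j/3}.$$

For $j=0$, their number is $\lesssim L^6dK_0/\Delta^2$. Lemma 3 converts these counts into the stated query bounds. ∎

## B Proof of Lemma 1 (Hidden Codeword)

We analyze the game under the prior $\gamma=\mathcal N(0,I/d)$, and then show that a random set imitates this prior. We may assume that $m\le N$ and that the learner is deterministic. After padding, it makes exactly $m$ measurements and $2N$ probes.

Let $x_1,\dots,x_m$ be the measured arms. Under $\gamma$, the posterior after $t$ measurements is $\mathcal N(\bar\theta_t,S_t)$, where

$$S_t^{-1}=dI+\sigma^{-2}\sum_{u\le t}x_ux_u^\top,\qquad\bar\theta_t=\bar\theta_{t-1}+\frac{\zeta_tS_{t-1}x_t}{\sqrt{\sigma^2+x_t^\top S_{t-1}x_t}}.$$

The innovations $\zeta_t$ are independent standard Gaussians. Put $H_t=I-dS_t$. These matrices increase and lie between $0$ and $I$. If the arms have squared norm at most $2$, then $\operatorname{tr}H_m\le2m/(d\sigma^2)\le k$.

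Let $p$ be the final posterior density with respect to $\gamma$, and define

$$F(\theta)=p(\theta)\,\mathbf 1\{p(\theta)\le e^{k/4},\ |\langle x,\theta\rangle|\le\rho\text{ for all probes }x\}.$$

This function is determined by $\zeta$ and the lists of measured and probed arms.

**Choosing the set.** Draw $n'=\lfloor e^k\rfloor$ arms independently from $\gamma$. With positive probability, all three of the following hold.

1. All squared norms lie in $[1/2,2]$.
2. For every list of measured arms, at most $3m$ arms are *heavy*, meaning $a^\top H_ma>8k/d$.
3. $\mathbb E_\zeta\max_{\text{lists}}\big(\gamma(F)-\frac1{n'}\sum_aF(a)\big)_+\le0.1$.

The first fails with probability at most $2e^{k-d/16}$.

For the second, we use the bound from [LM00]: for standard Gaussian $Z$ and $0\preceq H\preceq I$,
$$\mathbb P\big(Z^\top HZ>\operatorname{tr}H+2\sqrt{u\operatorname{tr}H}+2u\big)\le e^{-u}.$$
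Condition on the listed arms and take $u=2k$. Each other arm is independently heavy with probability at most $e^{-2k}$. For $m\ge1$, the chance that $2m$ of them are heavy is at most $e^{-2km}$, and there are at most $e^{km}$ lists. For $m=0$, no arm is heavy.

For the third, fix $\zeta$ and the indices in the lists, and condition on those arms. We have $0\le F\le e^{k/4}$ and $\gamma(F)\le1$. By Hoeffding's inequality, the deficit is at most $3N/n'+0.005$, except with probability $\exp(-\Omega(e^{k/2}))$. There are at most $e^{3kN}$ choices of lists, and $N\le e^{k/C_0}$. So the expected maximal deficit is at most $0.01$. Integrate over $\zeta$ and apply Markov's inequality.

Fix a set with these properties.

**The game under the Gaussian prior.** For each arm $a$, the martingale $\langle a,\bar\theta_t\rangle$ has conditionally Gaussian increments and cumulative variance $a^\top H_ta/d$. Let $\tau_a$ be the last $t\le m$ with $a^\top H_ta\le8k/d$. This is a stopping time, because $H_{t+1}$ is determined by the first $t$ measurements. The exponential martingale inequality gives

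$$\mathbb P\Big(\max_{t\le\tau_a}|\langle a,\bar\theta_t\rangle|>\rho/2\Big)\le2e^{-\rho^2d^2/(64k)}\le2e^{-2k}.$$

We take a union bound over all arms.

Given the first $t$ measurements, $\langle a,\theta-\bar\theta_t\rangle$ is centered Gaussian with variance at most $2/d$. Its absolute value exceeds $\rho/2$ with probability at most $2N^{-9}$. Apply this to each probe when it is named, and to each heavy arm at time $\tau_a$. Whether an arm is heavy is known at that time, and at most $3m$ arms are heavy.

Outside these events, every heavy arm and every non-heavy probe has $|\langle x,\theta\rangle|\le\rho$. The total failure probability is at most $2e^{-k}+10N^{-8}\le0.1$.

Also, $\mathbb E\log p(\theta)$ is the mutual information between $\theta$ and the measurements, which is at most $m/(d\sigma^2)\le k/C_0$. The negative part of $\log p(\theta)$ has mean at most $1$. Hence $\mathbb P(p(\theta)>e^{k/4})\le4/C_0+4/k\le0.1$. It follows that $\mathbb E_\zeta\gamma(F)\ge0.8$ along the learner's lists.

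**Transfer to the uniform prior.** By Bayes' rule, $p(a)$ is the density of the transcript under $\theta=a$ relative to its law under $\gamma$. When $\theta$ is uniform on $\mathcal A$, the probability that no probe is exposed is therefore at least $\mathbb E_\zeta\frac1{n'}\sum_aF(a)$. By the third property, this is at least $0.7$. ∎
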